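\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\RI}{RI}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\source}{source}
\DeclareMathOperator{\target}{target}
\DeclareMathOperator{\myrelax}{relax}
\DeclareMathOperator{\probe}{probe}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\Right}{Right}

\title{Two-Sided Generic Dijkstra and the Complexity of Finding All
  Efficient Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

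\begin{document}

\maketitle

\begin{abstract}
  The generic Dijkstra algorithm finds all efficient labels in a
  network whose paths must use continuous and contiguous resources.
  Its authors proved it correct, and asked about its complexity and
  optimality.  Let a network have $n$ vertices, $m$ edges, $U$ units,
  $M$ maximal intervals of available units, $L$ efficient labels, and
  arboricity $\alpha$.  Under the same assumptions on costs, we find
  all efficient labels in $O((M + \alpha L)\log(mU))$ time.  On planar
  networks without parallel edges, this is linear in the input and
  output up to a logarithm, while generic Dijkstra can take quadratic
  time.  For associative, monotone costs, we also give an algorithm of
  time $O((m + n\log n)\,U\min\{U, \sqrt{mn}\})$.  Finally, we consider
  algorithms that work for all such costs by only comparing and
  combining them.  For these, the factor $\alpha$ is unavoidable, and
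  the second bound is optimal on multigraphs when $n\log n \le m \le
  n^2$ and $U$ is polynomial in $n$.
\end{abstract}

\section{Introduction}

The standard Dijkstra algorithm keeps one label for a vertex, since
cost is all that distinguishes two paths to it.  One label is not
enough when a connection must also reserve a resource.

The resource that we consider consists of the integer \emph{units}
$\Omega = [0, U)$, such as frequency slots or time slots.  An edge has
only some of them available.  A connection needs the same units on all
of its edges (\emph{continuity}), and these units must form an
interval (\emph{contiguity}).  A label is then a cost together with an
interval.  It is \emph{efficient} if neither can be improved without
worsening the other.

The generic Dijkstra algorithm \cite{jocn} searches for such labels.
Szcze\'sniak, Wo\'zna-Szcze\'sniak and Olszewski \cite{source} proved
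that it ends with the complete set of efficient labels, and that a
vertex has at most $U(U+1)/2$ of them.  They left open the time and
memory complexity, and whether the algorithm is optimal.

Our contribution is three results, stated here in the notation of the
abstract.

First, we strengthen the theorem of \cite{source}.  Under the same
assumptions, the complete set of efficient labels and their paths can
be found in $O((M + \alpha L)\log(mU))$ time (Theorems
\ref{t:correct} and \ref{t:output}).  Generic Dijkstra relaxes an edge
once for every label of its source vertex.  We relax it once for every
label of whichever end has \emph{fewer} labels.  On planar networks
without parallel edges the time is $O((M + L)\log(mU))$, whereas
generic Dijkstra can need $\Omega((M + L)^2)$ relaxations there.  So
generic Dijkstra is not optimal in terms of the input and output size.

Second, if the cost operator is associative and monotone, the labels
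can be found in $O((m + n\log n)\,U\min\{U, \sqrt{mn}\})$ time (Theorem
\ref{t:worst}).  Searching the filtered graphs one by one gives this
bound with $m$ in place of $\sqrt{mn}$.

Third, we prove unconditional lower bounds for algorithms that treat
the cost structure as a black box, as generic Dijkstra does (Theorem
\ref{t:lower}).  For them the factor $\alpha$ is necessary, and our
second bound is tight for multigraphs with $n\log n \le m \le n^2$ and
$U \le n^{O(1)}$.

\section{Related works}

Generic Dijkstra was introduced in \cite{jocn}.  The proof in
\cite{source} came with a corrected ordering of labels, which we adopt
along with the model.  The running time was measured experimentally in
\cite{empirical}.

The filtered-graphs algorithm \cite{jocn} runs the standard Dijkstra
algorithm for every interval, on the edges that have this interval
available.  For a fixed lower endpoint there are at most $m + 1$
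different graphs.  With Fibonacci heaps \cite{fibonacci}, the time is
therefore $O((m + n\log n)\,U\min\{U, m\})$.  Faster single-source
algorithms, such as \cite{duan}, affect only the logarithm.  We know
of no earlier worst-case bound that is better by a polynomial factor.

If every edge has one interval and all intervals share a unit, the
problem has one cost objective and two bottleneck objectives.  That
problem has been solved by searching threshold subnetworks
\cite{pinto, bornstein}, and by label setting \cite{gandibleux}.  The
multiobjective Dijkstra algorithm \cite{mda} is output-sensitive.  For
three objectives its bound has the term $mN_{\max}^2$, where
$N_{\max}$ is the largest number of labels of a vertex.  It fetches
labels over incoming edges, but examines the labels of a predecessor
one by one.  Our first algorithm avoids that scan.

Several of our tools are known.  Testing dominance against a staircase
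goes back to \cite{klp}.  What we call gaps are the local upper bounds
of multiobjective optimization \cite{klamroth}.  Charging an edge to
its smaller end, and bounding the total by arboricity, is due to Chiba
and Nishizeki \cite{chiba}.  Our second algorithm uses the classical
update of distances after an edge insertion (see, e.g.,
\cite{ausiello}), arranged on a grid in a way that resembles seaweed
combing \cite{tiskin}.

Our lower bound hides a better path among those that an algorithm has
not evaluated, an idea of Karger, Koller and Phillips \cite{kkp}.
Unlike them, we let the algorithm combine arbitrary costs, not only
those along a path, but we require it to work for every cost
structure.  Dominant penalties that select among parallel edges were
used in the lower bounds for partially dynamic shortest paths in
\cite{saha}.

\section{Preliminaries and terminology}

\subsection{Resource interval}

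A \emph{resource interval} (RI) is a nonempty interval $r = [a, b)
\subseteq \Omega$ of integers.  As in \cite{source}, we write $\min(r)
= a$ and $\max(r) = b$.  The length of $r$ is $b - a$.

\subsection{Network model}

A network is a directed multigraph $G = (V, E)$ with $n$ vertices, $m$
edges, $U \ge 2$ units, and a source vertex $s$.  Edge $e$ has a cost
$\cost(e)$ and available units $\AU(e) \subseteq \Omega$, given as a
sorted list of maximal RIs.  We discard self-loops, edges with no
available units, and isolated vertices.

An \emph{arc} is a pair $f = (e, I)$, where $I$ is a maximal RI of
$\AU(e)$.  It has the cost, the source and the target of $e$.  The
number of arcs is $M$, so the input has size $\Theta(M)$.  A unit
belongs to at most $m$ arcs.  The \emph{arboricity} $\alpha$ is the
least number of forests that partition $E$, with directions ignored.

Costs are totally ordered.  The cost of a path is obtained from $0$ by
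appending the costs of its edges with an operator $\oplus$.  We count
time on a random-access machine, where a comparison of costs and an
evaluation of $\oplus$ take one step each.  Throughout, we make
Assumption \ref{a:basic}, which is what Assumptions 3 and 12 of
\cite{source} require of costs.  It allows edges of zero cost, and it
allows different costs to become equal after an edge is appended.

\begin{assumption}
  For costs $c \le c'$ and an edge $e$, we have $c \le c \oplus
  \cost(e) \le c' \oplus \cost(e)$.
  \label{a:basic}
\end{assumption}

Only Sections \ref{s:worst} and \ref{s:optimality} use the stronger
Assumption \ref{a:monoid}.  Nonnegative numbers with $+$ or with
$\max$ meet it.

\begin{assumption}
  Operator $\oplus$ is associative and nondecreasing in both operands.
  Its identity $0$ is the least cost.
  \label{a:monoid}
\end{assumption}

The \emph{filtered graph} of an RI $r$ has the edges $e$ with $r
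\subseteq \AU(e)$.  Let $d_v(r)$ be the least cost of a path from $s$
to $v$ in that graph.  The minimum is attained, since cutting out a
cycle does not raise the cost.  We put $d_v(r) = \infty$ if there is
no path or if $r \not\subseteq \Omega$.

\subsection{Label}

A label $l$ is a pair of a cost $\cost(l)$ and an RI $\RI(l)$.  It is
\emph{feasible} for $v$ if the filtered graph of $\RI(l)$ has a path
from $s$ to $v$ of cost $\cost(l)$.  We write $l \preceq l'$ if
$\cost(l) \le \cost(l')$ and $\RI(l) \supseteq \RI(l')$.

The \emph{efficient} labels of $v$ are its $\preceq$-minimal feasible
labels.  They form the set $P^*_v$, and $L = \sum_v |P^*_v|$.  Thus
$(c, [a, b))$ is efficient exactly when
\begin{equation}
  c = d_v([a, b)) < \min\{d_v([a - 1, b)),\, d_v([a, b + 1))\}.
  \label{e:efficient}
\end{equation}
In particular, $|P^*_v| \le U(U+1)/2$ and $P^*_s = \{(0, \Omega)\}$.
For every label $l'$ feasible for $v$, some $l \in P^*_v$ has $l
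\preceq l'$.

The total ordering $<$ compares labels $(c, [a, b))$ lexicographically
by $(c, a, -b)$.  Relation $l \preceq l'$ implies $l \le l'$.

For an arc $f = (e, I)$ such that $I$ intersects $\RI(l)$, let
\[
  l \oplus f = (\cost(l) \oplus \cost(e),\; \RI(l) \cap I).
\]
If $l$ is feasible for the source of $f$, then $l \oplus f$ is
feasible for its target.

A search builds sets $P_v$ of \emph{permanent} labels.  A label of
$P^*_v \setminus P_v$ is \emph{missing} at $v$.

\begin{lemma}
  Let $P_v \subseteq P^*_v$ for all $v$, let $P_s = P^*_s$, and let
  $\lambda$ be the least label that is missing at any vertex.  There
  are an arc $f$ from some $u$ to some $v$ and a label $l \in P_u$
  such that $\lambda = l \oplus f$ and $\lambda$ is missing at $v$.
  \label{l:next}
\end{lemma}

\begin{proof}
  Take a path for $\lambda$ to a vertex where it is missing.  Let
  $f_1, \dots, f_k$ be the arcs along it that include $\RI(\lambda)$.
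  Put $l_0 = (0, \Omega)$, and choose an efficient label $l_t \preceq
  l_{t-1} \oplus f_t$ of the target of $f_t$.  By induction and
  Assumption \ref{a:basic}, both of these labels include
  $\RI(\lambda)$ and cost no more than the first $t$ edges.  Hence
  $l_t \preceq l_{t-1} \oplus f_t \preceq \lambda$.  Since $\lambda$
  is efficient, $l_k = \lambda$, which is missing.

  Let $t \ge 1$ be the first index for which $l_t$ is missing at the
  target of $f_t$.  Then $l_{t-1}$ is permanent, and $\lambda \le l_t
  \le l_{t-1} \oplus f_t \le \lambda$.
\end{proof}

\section{Fronts and gaps}

To relax an edge from its target, we need a short description of the
RIs that the target still lacks.

Let $l_v^1, l_v^2, \dots$ be the labels of $v$ in the order in which
they become permanent.  An RI is \emph{covered} at $v$ if it is
included in the RI of a permanent label of $v$.  A label will become
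permanent only if its RI is not yet covered.

The \emph{front} $K_v^k$ consists of the inclusion-maximal RIs among
those of $l_v^1, \dots, l_v^k$.  List them as $r_1, \dots, r_t$ by
increasing lower endpoint.  Their upper endpoints then increase too.

\begin{definition}[Gap]
  The gaps of the front are the pairs $(\max(r_i), \min(r_{i+1}))$ for
  $0 \le i \le t$, where $\max(r_0) = 0$ and $\min(r_{t+1}) = U$.  An
  RI $r$ hits a pair $(x, y)$ if $\max(r) > x$ and $\min(r) < y$.  A
  label hits a pair if its RI does.
\end{definition}

A gap is just a pair of numbers: $x \ge y$ is possible.

\begin{lemma}
  An RI is not covered at $v$ if and only if it hits a gap of the
  current front of $v$.
  \label{l:gap}
\end{lemma}

\begin{proof}
  If $r$ hits gap $i$, it ends after $r_1, \dots, r_i$ and starts
  before $r_{i+1}, \dots, r_t$, so it is not covered.  Conversely, let
  $r$ be uncovered, and let $i$ be the number of RIs of the front with
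  lower endpoint at most $\min(r)$.  Then $\min(r) < \min(r_{i+1})$.
  Also $\max(r) > \max(r_i)$, since either $i = 0$ or $r \not\subseteq
  r_i$.
\end{proof}

If an RI $I$ hits $g = (x, y)$, we \emph{clip} $g$ to $I$:
\[
  g|I = (\max\{x, \min(I)\},\; \min\{y, \max(I)\}).
\]

\begin{lemma}
  Let $I$ hit $g$.  An RI $r$ hits $g|I$ if and only if $r \cap I$ is
  nonempty and hits $g$.
  \label{l:clip}
\end{lemma}

\begin{proof}
  The intersection is nonempty exactly when $\max(r) > \min(I)$ and
  $\min(r) < \max(I)$.  As $I$ hits $g$, the intersection then hits
  $g$ exactly when $\max(r) > x$ and $\min(r) < y$.  These four
  inequalities say that $r$ hits $g|I$.
\end{proof}

\section{Problem statement}

\noindent Given:
\begin{itemize}
\item a network $G$ with its functions $\cost$ and $\AU$, whose costs
  meet Assumption \ref{a:basic},
\item a source vertex $s$.
\end{itemize}

\noindent Find:
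\begin{itemize}
\item the sets $P^*_v$ of all vertices $v$.
\end{itemize}

\subsection{The algorithm}

Algorithm \ref{alg:main} keeps a priority queue $Q$ whose keys are
labels ordered by $<$, with ties broken arbitrarily.  There are two
kinds of items.  An \emph{offer} proposes its key as a label for some
vertex.  An \emph{alarm} resumes a suspended process called a
\emph{probe}.

The call $\myrelax(e, k)$ of Algorithm \ref{alg:relax} is made once,
as soon as both ends of $e$ have $k$ permanent labels.  It
\emph{pushes} the $k$-th label of the source.  It also \emph{pulls},
by starting probes for the gaps made by the $k$-th label of the
target.

A probe (Algorithm \ref{alg:probe}) looks for labels of the source
that hit one clipped gap.  When started or resumed, it runs until it
has to wait or it ends.  Probes are never cancelled.

\begin{algorithm}[t]
  \caption{Two-sided generic Dijkstra\\
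    In: network $G$, source vertex $s$\\
    Out: the efficient labels of all vertices}
  \label{alg:main}
  \begin{algorithmic}
    \STATE make every $P_v$ empty, and mark every arc open
    \STATE start $\probe(f, (\min(I), \max(I)))$ for each arc $f = (e, I)$
    \STATE offer $(0, \Omega)$ to $s$
    \WHILE{$Q$ is not empty}
    \STATE pop an item of the least key
    \IF{it is an alarm}
    \STATE resume its probe
    \ELSIF{it offers $l$ to $v$, and $\RI(l)$ is not covered at $v$}
    \STATE append $l$ to $P_v$, and let $k = |P_v|$
    \STATE resume the probes asleep at $v$ whose pair $l$ hits
    \FORALL{edges $e$ into or out of $v$ whose other end has at least
      $k$ permanent labels}
    \STATE $\myrelax(e, k)$
    \ENDFOR
    \ENDIF
    \ENDWHILE
    \RETURN the sets $P_v$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
  \caption{$\myrelax$\\
    In: edge $e$ from $u$ to $v$, index $k$}
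  \label{alg:relax}
  \begin{algorithmic}
    \STATE // Push.
    \FORALL{open arcs $f = (e, I)$ with $I \cap \RI(l_u^k) \ne \emptyset$}
    \STATE offer $l_u^k \oplus f$ to $v$
    \STATE close $f$ if $I \subseteq \RI(l_u^k)$
    \ENDFOR
    \STATE // Pull, over open and closed arcs alike.
    \STATE let $[a, b) = \RI(l_v^k)$
    \STATE let $g_a = (x, a)$ and $g_b = (b, y)$ be its two gaps in $K_v^k$
    \FORALL{$t \in \{a, b\}$}
    \IF{an arc $f = (e, I)$ has $\min(I) < t < \max(I)$, and $I$ hits $g_t$}
    \STATE start $\probe(f, g_t|I)$
    \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
  \caption{$\probe$\\
    In: arc $f = (e, I)$ from $u$ to $v$, pair $g$}
  \label{alg:probe}
  \begin{algorithmic}[1]
    \STATE Let $l$ be the first label of $P_u$ that hits $g$.  If there
    is none, sleep at $u$ until there is one.
    \STATE Let $c = \cost(l) \oplus \cost(e)$.  Put an alarm with key
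    $(c, I)$ into $Q$, and wait until it is popped.
    \STATE Offer to $v$ the least $l \oplus f$ over all $l \in P_u$
    that hit $g$.
    \STATE Sleep at $u$ until a new permanent label $l'$ hits $g$.
    Offer $l' \oplus f$ to $v$, and end.
  \end{algorithmic}
\end{algorithm}

An offer $l \oplus f$ records $l$ and $f$.  These records link every
permanent label to an earlier one, and so they form the
efficient-resource-path tree of \cite{source}.

\section{Correctness}

\subsection{Intuition}

Between iterations, an edge from $u$ to $v$ has been relaxed
$\min\{|P_u|, |P_v|\}$ times.  So either all labels of $u$ have been
pushed, or all gaps of $v$ are being probed.  Either is enough to bring
the next efficient label into the queue.

The difficulty is with ties.  Many labels of $u$ can yield the same
cost at $v$, and the first of them need not yield the best RI.  A probe
cannot afford to react to all of them.  Its alarm delays it until the
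search reaches $(c, I)$.  From then on, we show, only one more label of
$u$ can matter.

\subsection{Proof}

The lemmas below describe the state between iterations of the main
loop.  Theorem \ref{t:correct} will establish the following invariant.

\begin{invariant}
  Every permanent label is efficient.  The key of every popped item
  was at most every label missing at the time of the pop.
  \label{invariant}
\end{invariant}

The invariant implies that labels become permanent in nondecreasing
order, and that no permanent label exceeds a missing one.

\begin{lemma}[Push]
  Assume Invariant \ref{invariant}.  If $\myrelax(e, k)$ has been
  called, $f$ is an arc of $e$ from $u$ to $v$, and $l_u^k \oplus f$
  is defined, then some $\mu \preceq l_u^k \oplus f$ has been offered
  to $v$.
  \label{l:push}
\end{lemma}

\begin{proof}
  If $f = (e, I)$ was open, the label itself was offered.  Otherwise
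  an earlier label of $u$, of no higher cost, closed $f$.  The offer
  made then had the whole of $I$ as its RI.
\end{proof}

\begin{lemma}[Pull]
  Let edge $e$ lead to $v$.  Suppose that $k = 0$ or that $\myrelax(e,
  k)$ has been called.  For every arc $f = (e, I)$ and every gap $g$
  of $K_v^k$ that $I$ hits, $\probe(f, g|I)$ has been started.
  \label{l:pull}
\end{lemma}

\begin{proof}
  We use induction on $k$.  The only gap of $K_v^0$ is $(0, U)$, and
  its probes are started at the beginning.

  For $k \ge 1$, all gaps of $K_v^k$ except $g_a = (x, a)$ and $g_b =
  (b, y)$ are gaps of $K_v^{k-1}$.  The RIs that left the front were
  included in $[a, b)$.  So $K_v^{k-1}$ has a gap $(x, y')$ with $y'
  \ge a$, and a gap $(x', y)$ with $x' \le b$.

  Let $I$ hit $g_a$, so that $\min(I) < a$.  If $\max(I) > a$, the
  call starts the required probe.  If $\max(I) \le a$, then $I$ hits
  $(x, y')$ and $g_a|I = (x, y')|I$, so the probe was started earlier.

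  Let $I$ hit $g_b$, so that $\max(I) > b$.  If $\min(I) < b$, the
  call starts the probe.  Otherwise $I$ hits $(x', y)$ and $g_b|I =
  (x', y)|I$.
\end{proof}

\begin{lemma}[Probe]
  Assume Invariant \ref{invariant}.  Let $\probe(f, g)$ have been
  started for an arc $f$ leaving $u$, and let $l \in P_u$ hit $g$.
  Then either the alarm of the probe is in $Q$ with a key at most $l
  \oplus f$, or the probe has offered some $\mu \le l \oplus f$.
  \label{l:probe}
\end{lemma}

\begin{proof}
  Let $f = (e, I)$.  The probe has passed line 1.  The label found
  there costs no more than $l$, so $(c, I) \preceq l \oplus f$.  This
  settles the case in which the alarm is still in $Q$.

  Otherwise line 3 has offered a label of cost $c$.  That offer
  suffices if $l$ was permanent by then, or if $\cost(l \oplus f) >
  c$.

  It remains to consider an $l$ that became permanent after the alarm
  was popped, with $\cost(l \oplus f) = c$.  Then line 4 has offered
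  $l' \oplus f$, where $l'$ became permanent after the alarm and no
  later than $l$.  By the invariant, $(c, I) \le l' \le l$.  Hence
  \[
    c \le \cost(l') \le \cost(l) \le \cost(l \oplus f) = c.
  \]
  So $l'$, $l$ and $l' \oplus f$ all cost $c$.  If $l' = l$, we are
  done.  Otherwise their lower endpoints differ, since two labels with
  equal costs and equal lower endpoints are $\preceq$-comparable, and
  $l'$ and $l$ are both efficient.  Therefore $\min(I) \le
  \min(\RI(l')) < \min(\RI(l))$.  Intersecting with $I$ preserves
  these two lower endpoints, and so $l' \oplus f < l \oplus f$.
\end{proof}

\begin{theorem}
  Under Assumption \ref{a:basic}, Algorithm \ref{alg:main} stops and
  returns $P_v = P^*_v$ for every vertex $v$.
  \label{t:correct}
\end{theorem}

\begin{proof}
  We prove Invariant \ref{invariant} by induction on the iterations.

  \textbf{Basis.}  At first all probes sleep.  The only item is the
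  offer of $(0, \Omega)$ to $s$.  This label is efficient, and no
  feasible label is less.

  \textbf{Inductive step.}  We first show the following claim: if
  $\lambda$ is the least missing label, then $Q$ has an item with a
  key at most $\lambda$.

  Take $u$, $v$, $l$ and $f = (e, I)$ from Lemma \ref{l:next}.  The RI
  of $\lambda$ is not covered at $v$.  Indeed, a covering label would
  cost no more than $\lambda$ by the invariant, so it would equal the
  efficient label $\lambda$.  Note also that once an offer is popped,
  its RI stays covered.  So an offer whose RI is uncovered is still in
  $Q$.

  If $|P_u| \le |P_v|$, Lemma \ref{l:push} gives an offer $\mu \preceq
  \lambda$ to $v$.  Its RI includes $\RI(\lambda)$ and is uncovered,
  so it is in $Q$.

  If $|P_u| > |P_v|$, Lemma \ref{l:pull} applies to the current front
  of $v$.  By Lemma \ref{l:gap}, $\RI(\lambda) = \RI(l) \cap I$ hits a
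  gap $g$ of this front, and then so does $I$.  Thus $\probe(f, g|I)$
  has been started, and $l$ hits $g|I$ by Lemma \ref{l:clip}.  Lemma
  \ref{l:probe} gives either a suitable alarm in $Q$, or an offer $\mu
  \le \lambda$ made by this probe.  Such an offer hits $g$ by Lemma
  \ref{l:clip}.  It is therefore uncovered, and still in $Q$.  The
  claim follows.

  By the claim, the next popped key is at most every missing label.
  Suppose that the popped item offers $\mu$ to a vertex where
  $\RI(\mu)$ is uncovered.  Label $\mu$ is feasible, so this vertex has
  an efficient label $\lambda' \preceq \mu$.  Label $\lambda'$ is
  missing, as otherwise it would cover $\RI(\mu)$.  Hence $\mu \le
  \lambda' \le \mu$, and $\mu$ is efficient.  The invariant is
  preserved.

  \textbf{Termination.}  There are finitely many efficient labels, so
  there are finitely many relaxations, probes and items.  Thus $Q$
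  becomes empty.  By the claim, no label is missing then.
\end{proof}

\section{Tractability}

\subsection{An output-sensitive bound}

We use two published data structures.
\begin{itemize}
\item A persistent search tree \cite{sarnak} supports updates of its
  newest version and searches in any version.  With $N$ updates, it
  takes $O(\log N)$ time per operation and $O(N)$ space.
\item A set of $N$ disjoint horizontal segments can be kept in $O(N)$
  space so that an insertion, and a query for the first segment hit by
  a vertical ray, take $O(\log N)$ time \cite{giyora}.
\end{itemize}

\begin{theorem}
  Let
  \[
    \Phi = \sum_{e \in E} \min\{|P^*_{\source(e)}|, |P^*_{\target(e)}|\}.
  \]
  Under Assumption \ref{a:basic}, Algorithm \ref{alg:main} can be
  implemented in $O((M + \Phi)\log(mU))$ time and $O(M + \Phi)$
  memory.  Moreover, $\Phi \le \alpha L$.
  \label{t:output}
\end{theorem}

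\begin{proof}
  \textbf{Counting.}  There are $\Phi$ calls of $\myrelax$.  The arcs
  of an edge are disjoint, so a call pushes over at most two arcs that
  it does not close.  An arc is closed at most once.  Hence there are
  at most $M + 2\Phi$ pushed offers.  There are also at most $M +
  2\Phi$ probes, each with at most three items.  So the number of
  items, and with it $L$, is $O(M + \Phi)$.  As $M + \Phi = O(mU^2)$,
  every logarithm below is $O(\log(mU))$.  It remains to spend
  logarithmic time per item, probe, label and call.  For $Q$ we use a
  binary heap.

  \textbf{Fronts and arcs.}  We keep the front of each vertex in a
  persistent search tree, which can be searched by either endpoint.
  An RI is inserted once and deleted at most once.  A covering test,
  or finding the gaps next to an RI in $K_v^k$, takes a constant number
  of searches.  Each edge keeps its open arcs in a balanced tree, and
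  all of its arcs in a sorted array.

  \textbf{Scheduling.}  An edge that has been relaxed $k - 1$ times is
  listed at an end that has exactly $k - 1$ labels.  We inspect the
  edge when this end gets its next label.  If the other end has at
  least $k$ labels, we relax the edge and list it anew.  Otherwise we
  move it to the other end.  An edge is inspected at most twice for
  each $k$, which gives $O(m + \Phi)$ inspections.

  \textbf{Sleeping probes.}  A new label with RI $[a, b)$ wakes the
  probes whose pairs $(x, y)$ have $x < b$ and $y > a$.  We keep the
  probes asleep at a vertex in a balanced tree ordered by $x$, with the
  largest $y$ stored for each subtree.  We repeatedly extract the pair
  of the largest $y$ among those with $x < b$, as long as $y > a$.

  \textbf{Line 1 of a probe.}  When $l_u^k$ with RI $[a, b)$ becomes
  permanent, let $a'$ be the least lower endpoint of an RI in
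  $K_u^{k-1}$ whose upper endpoint is at least $b$.  Put $a' = U$ if
  there is none.  As $[a, b)$ was uncovered, $a' > a$.  We store for
  $u$ the segment from point $(a, b)$ to point $(a' - \frac12, b)$.  It
  ends to the left of every earlier segment of the same height, so the
  segments are disjoint.

  Fix an integer $t \in \Omega$, and consider the labels of $u$ with
  lower endpoint at most $t$.  A segment meets the vertical line at $t$
  exactly when its label is one of these, and has a larger upper
  endpoint than all earlier ones.  The first label that hits $(x, y)$
  is such a record for $t = y - 1$, namely the lowest record above $x$.
  We find it by shooting a ray upwards from $(y - 1, x + \frac12)$.

  \textbf{Line 3 of a probe.}  By binary search, we find the last $k$
  with $\cost(l_u^k) \oplus \cost(e) \le c$.  Among the labels that hit
  $g$, exactly those of index at most $k$ yield the least cost $c$.
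  Enlarging an RI preserves hitting, so we need only consider the RIs
  of $K_u^k$.  Those that hit $g$ are consecutive in the front.  The
  least offer comes from the last of them with lower endpoint at most
  $\min(I)$, or from the first of them if there is no such RI.  This
  takes a constant number of searches.

  All these structures take $O(M + \Phi)$ space.

  \textbf{Arboricity.}  Partition $E$ into $\alpha$ forests, root them,
  and charge each edge to its child end $v$.  The edge contributes at
  most $|P^*_v|$, and $v$ is charged at most once in each forest.
  Hence $\Phi \le \alpha L$.
\end{proof}

\begin{corollary}
  On a planar network with at most one edge for each ordered pair of
  vertices, the time is $O((M + L)\log(mU))$.  On such networks,
  generic Dijkstra can make $\Omega((M + L)^2)$ relaxations.
\end{corollary}

\begin{proof}
  A simple planar graph has arboricity at most 3, so $\alpha \le 6$.

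  For the second statement, let $U = 2k$ and add costs as integers.
  Take the paths $s \to x_i \to y$ and $y \to z_j \to u$ for $1 \le i,
  j \le k$.  Edge $s \to x_i$ has cost $i$ and units $[k - i, 2k)$.
  Edge $y \to z_j$ has cost $j$ and units $[0, k + j)$.  Add $k^2$
  vertices $t$, each with edges $s \to t$ and $u \to t$.  All edges not
  specified above have cost 0 and all units.  The network is a
  subdivided triangle with multiple sides, so it is planar.

  Vertex $u$ has the $k^2$ efficient labels $(i + j, [k - i, k + j))$.
  Vertices $y$ and $z_j$ have $k$ labels each, and the other vertices
  have one.  Thus $M + L = O(k^2)$.  Generic Dijkstra relaxes each of
  the $k^2$ edges leaving $u$ for each label of $u$.
\end{proof}

The filtered-graphs algorithm is also quadratic on this network, which
has $k^2$ different filtered graphs with $\Omega(k^2)$ edges each.

\subsection{A worst-case bound}
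\label{s:worst}

We now make Assumption \ref{a:monoid}.  The \emph{row} of a vertex $z$
in a graph is the vector of the least costs from $z$ to all vertices.
Let $X$ be the row of $z$, and $Y$ the row of $\target(f)$, in the same
graph.  A cheapest path needs an added arc $f$ at most once.  So after
$f$ is added, the row of $z$ is the vector $\ins(X, f, Y)$ with entries
\[
  \min\{X(v),\; X(\source(f)) \oplus \cost(f) \oplus Y(v)\}.
\]
It takes $O(n)$ time to compute.  The obstacle is that $Y$ must be at
hand.  We let two sequences of insertions supply these rows to each
other.

\begin{proposition}
  Under Assumption \ref{a:monoid}, all efficient labels can be found in
  $O(Mmn)$ time.
  \label{p:grid}
\end{proposition}

\begin{proof}
  By merging the lists of the edges, sort the arcs twice: as $f_1,
  \dots, f_M$ with lower endpoints $a_1 \le \dots \le a_M$, and as
  $f'_1, \dots, f'_M$ with upper endpoints $b_1 \ge \dots \ge b_M$.
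  Let $F_i = \{f_1, \dots, f_i\}$ and $F'_j = \{f'_1, \dots, f'_j\}$.
  Let $G_{i,j}$ be the graph with the arcs $F_i \cap F'_j$.  Let $i(a)$
  count the indices with $a_i \le a$, and $j(b)$ those with $b_j \ge
  b$.  The filtered graph of $[a, b)$ is $G_{i(a), j(b)}$.

  \textbf{Recurrence.}  A \emph{cell} is a pair $(i, j)$ of positive
  indices with $a_i < b_j$.  Lowering an index of a cell to another
  positive index gives a cell.  We keep vectors $A_i$, $B_j$ and $S_j$.
  They start as the rows of $\target(f_i)$, $\target(f'_j)$ and $s$ in
  the graph without arcs.  We visit the cells in lexicographic order,
  and at $(i, j)$ we do the following.
  \begin{enumerate}
  \item Let $A$ denote the present value of $A_i$.
  \item If $f'_j \in F_{i-1}$, set $A_i = \ins(A, f'_j, B_j)$.
  \item If $f_i \in F'_{j-1}$, set $B_j = \ins(B_j, f_i, A)$.
  \item If $f_i \in F'_j$, set $S_j = \ins(S_j, f_i, A_i)$.
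  \end{enumerate}
  We claim that afterwards $A_i$, $B_j$ and $S_j$ are the rows of their
  vertices in $G_{i-1,j}$, $G_{i,j-1}$ and $G_{i,j}$, respectively.

  Apply the claim inductively to $(i, j - 1)$ and $(i - 1, j)$, or use
  the initial values if an index is 0.  Before the visit, $A_i$ and
  $B_j$ are then both rows in $G_{i-1,j-1}$, and $S_j$ is a row in
  $G_{i-1,j}$.  Graph $G_{i-1,j}$ is $G_{i-1,j-1}$ with $f'_j$ added if
  the condition of step 2 holds, and is the same graph otherwise.
  Likewise, step 3 passes from $G_{i-1,j-1}$ to $G_{i,j-1}$, and step 4
  from $G_{i-1,j}$ to $G_{i,j}$.  Each step uses two rows of the graph
  that it starts from.  This proves the claim.

  \textbf{Time.}  A cell changes nothing unless $f'_j \in F_{i-1}$ or
  $f_i \in F'_j$.  In the first case, $f'_j$ contains unit $a_i$, which
  leaves at most $m$ choices of $j$ for each $i$.  In the second case,
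  $f_i$ contains unit $b_j - 1$, which leaves at most $m$ choices of
  $i$ for each $j$.  We visit only these at most $2Mm$ cells.

  They are easy to enumerate for a given $i$.  The first kind come from
  the list of the arcs of $F_{i-1}$ that contain $a_i$.  We keep this
  list sorted by $j$, in $O(m)$ time for each $i$.  The second kind
  have consecutive $j$, from the position of $f_i$ in the second order
  to the last $j$ with $b_j > a_i$.

  \textbf{Labels.}  The RI $[a, b)$ of an efficient label of $v \ne s$
  is the intersection of arcs along a path.  So $a$ is the lower
  endpoint of an arc, and $b$ is the upper endpoint of an arc that
  contains unit $a$.  There are at most $Mm$ such pairs $(a, b)$.

  Just before we process the indices $i$ with $a_i = a$, we have
  $d_v([a - 1, b)) = S_{j(b)}(v)$.  Just after, we have $d_v([a, b)) =
  S_{j(b)}(v)$ and $d_v([a, b + 1)) = S_{j(b+1)}(v)$.  Here $S_0$ is
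  the initial row of $s$.  So we can test (\ref{e:efficient}) for all
  $v \ne s$ in $O(n)$ time per pair.
\end{proof}

Short RIs are few, and long RIs fit in few arcs.  Balancing the two
gives the worst-case bound.

\begin{theorem}
  Under Assumption \ref{a:monoid}, all efficient labels can be found in
  $O((m + n\log n)\,U\min\{U, \sqrt{mn}\})$ time.
  \label{t:worst}
\end{theorem}

\begin{proof}
  Let $\tau = \min\{U, \lceil\sqrt{mn}\,\rceil\}$.  In $O(mU)$ time,
  tabulate for each edge and unit the arc that contains the unit.  A
  filtered graph can then be built in $O(m)$ time, and searched in $O(m
  + n\log n)$ time \cite{fibonacci}.  Do so for the $O(U\tau)$ RIs of
  length at most $\tau + 1$.  By (\ref{e:efficient}), this gives the
  efficient labels whose RIs have length at most $\tau$.

  If $\tau < U$, delete the arcs of length at most $\tau$.  At most
  $mU/\tau$ arcs remain.  The values $d_v(r)$ do not change for $r$
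  longer than $\tau$.  By (\ref{e:efficient}), neither do the efficient
  labels with such RIs.  Proposition \ref{p:grid} finds them in time
  $O(m^2nU/\tau) = O(mU\sqrt{mn})$.
\end{proof}

This algorithm returns labels only.  A path for a chosen label takes
one more search of its filtered graph.

\section{Optimality}
\label{s:optimality}

\begin{definition}[Generic algorithm]
  A generic algorithm sees the graph and the available units, but gets
  $0$ and the edge costs only as opaque handles.  It may compare the
  costs of any two handles, and may apply $\oplus$ to any two handles
  to get a new one.  It outputs costs as handles.  It may be randomized.
  For every network and every cost structure that meets Assumption
  \ref{a:monoid}, it must output the efficient labels with probability
  at least $2/3$.
\end{definition}

Generic Dijkstra, the filtered-graphs algorithm, and both of our
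algorithms are of this kind.  We construct a network with many tied
cheapest paths, and show that each of them has to be evaluated.

\subsection{The network}

Take positive integers $n \ge 2$, $D$, $N$, $q$ with $q^2 \le D \le n$
and $N \le n$, and an integer $\kappa \ge 0$.  Put $W = qN$ and $\Gamma
= \lfloor U/(2W) \rfloor$, and suppose that $1 \le \Gamma \le
n^\kappa$.

For $0 \le \gamma < \Gamma$, \emph{window} $\gamma$ is the RI
$[o_\gamma - W, o_\gamma + W)$, where $o_\gamma = (2\gamma + 1)W$.  For
$0 \le x, y < W$, let
\begin{align*}
  \Left(x) &= \textstyle\bigcup_\gamma\, [o_\gamma - x - 1,\; o_\gamma + W),\\
  \Right(y) &= \textstyle\bigcup_\gamma\, [o_\gamma - W,\; o_\gamma + y + 1),\\
  r(\gamma, x, y) &= [o_\gamma - x - 1,\; o_\gamma + y + 1).
\end{align*}
The RI $r(\gamma, x, y)$ is included in $\Left(x')$ exactly when $x'
\ge x$, and in $\Right(y')$ exactly when $y' \ge y$.

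Each edge has an integer \emph{penalty}.  Unless stated otherwise, the
penalty is 0 and all units are available.  The network begins with two
groups of edges.
\begin{itemize}
\item For $0 \le x < W$, there is an edge $s \to u_{x \bmod q}$ with
  units $\Left(x)$ and penalty $x$.
\item For $0 \le i < q$ and $0 \le y < W$, there is an edge $u_i \to
  u_{i,\, y \bmod q}$ with units $\Right(y)$ and penalty $y$.
\end{itemize}
Then come $D$ \emph{lanes}, each with $h = \kappa + 4$ \emph{layers} of
edges.  Lane $w$ has its own vertices $z_{w,1}, \dots, z_{w,h-1}$.  In
each layer it has one edge for each \emph{option} of that layer.
\begin{itemize}
\item Layer 1 has the options $(i, j)$ with $0 \le i, j < q$.  The edge
  is $u_{i,j} \to z_{w,1}$.
\item Layer 2 has the options $0 \le t < N$.  The edge is $z_{w,1} \to
  z_{w,2}$, with units $\Left(qt + q - 1)$ and penalty $t$.
\item Layer 3 has the options $0 \le t < N$.  The edge is $z_{w,2} \to
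  z_{w,3}$, with units $\Right(qt + q - 1)$ and penalty $t$.
\item For $1 \le k \le \kappa$, layer $k + 3$ has the options $0 \le t
  < n$.  The edge is $z_{w,k+2} \to z_{w,k+3}$.  Its units are the
  windows $\gamma$ whose $k$-th digit in base $n$ is $t$.  It is
  omitted if there is no such window.
\item Layer $h$ has the options $0 \le t < n$.  The edge is $z_{w,h-1}
  \to v_t$, where the vertices $v_t$ are shared by all lanes.
\end{itemize}
There are at most $(\kappa + 7)n$ vertices and $(\kappa + 6)Dn$ edges.
A \emph{core} is a set of $h$ edges of one lane, one from each layer.

\subsection{The costs}

Choose a real $\theta_{k,t} \in (1, 2)$ for every layer $k$ and option
$t$, and a real $\eta_{k,w} \in (0, 1/h)$ for every layer $k < h$ and
lane $w$.  Choose all these numbers linearly independent over
$\mathbb{Q}$.  Put $\eta_{h,w} = -\sum_{k<h} \eta_{k,w}$.

The edge of layer $k$, lane $w$ and option $t$ gets the positive
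\emph{weight} $\theta_{k,t} + \eta_{k,w}$.  Let $\sigma(X)$ be the
total weight of a multiset $X$ of lane edges.  Cores with the same
options have the same weight.  Their proper subsets, however, can be
recognized by weight.

\begin{lemma}
  If $Y$ is a proper subset of a core and $\sigma(X) = \sigma(Y)$, then
  $X = Y$.
  \label{l:rigid}
\end{lemma}

\begin{proof}
  Let $\Lambda$ be the set of the layers of $Y$.  The coefficients of
  the numbers $\theta_{k,t}$ show that $X$ has exactly one edge in each
  layer of $\Lambda$, with the same option as $Y$, and has no other
  edges.  Since $\Lambda$ omits a layer, the numbers $\eta_{k,w}$, for
  $k \in \Lambda$ and all $w$, are linearly independent over
  $\mathbb{Q}$.  So the lanes agree too.
\end{proof}

A \emph{formal cost} is a pair $(\pi, X)$ of a nonnegative integer and
a multiset of lane edges.  Formal costs are added componentwise.  The
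formal cost of an edge $e$ is its penalty together with $\{e\}$ if $e$
is in a lane, and with the empty multiset otherwise.

The cost structure $C$ gives $(\pi, X)$ the value $(\pi, \sigma(X))$.
Values are added componentwise and compared lexicographically, so $C$
meets Assumption \ref{a:monoid}.

For a core $p$, the structure $C_p$ gives $(\pi, X)$ the value $(\pi,
\sigma(X), \epsilon)$, where $\epsilon = 0$ if $X = p$, and $\epsilon =
1$ otherwise.  Values are again compared lexicographically.  Thus $p$
wins its ties.

\begin{lemma}
  Addition of formal costs induces an operator on the values of $C_p$,
  and this operator meets Assumption \ref{a:monoid}.
  \label{l:structure}
\end{lemma}

\begin{proof}
  Let the value of $(\pi, X)$ be at most that of $(\pi', Y)$.  We show
  that adding $(\rho, Z)$ to both preserves this.  That is clear if the
  two values differ in their first two coordinates, or if $Z$ is empty.
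  Otherwise it can fail only when $Y + Z = p \ne X + Z$.  But then $Y$
  is a proper subset of $p$ with $\sigma(X) = \sigma(Y)$, and Lemma
  \ref{l:rigid} gives $X = Y$, a contradiction.

  Applied in both directions, this shows that the value of a sum
  depends only on the values of its terms.  So the operator is well
  defined and monotone.  It inherits associativity, commutativity and
  the identity from formal costs.  The identity is least because
  weights are positive.
\end{proof}

\subsection{The lower bounds}

\begin{proposition}
  On this network with the costs $C$, a generic algorithm evaluates
  $\oplus$ at least $\frac23 \Gamma W^2 D n$ times in expectation.
  \label{p:count}
\end{proposition}

\begin{proof}
  Consider a path from $s$ to $v_t$ in the filtered graph of $r =
  r(\gamma, x, y)$.  Its first two edges have penalties at least $x$
  and $y$.  Its options in layers 2 and 3 are at least $\lfloor x/q
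  \rfloor$ and $\lfloor y/q \rfloor$.  Its options in layers $4, \dots,
  h - 1$ are the digits of $\gamma$.

  So the least penalty $\pi$ is attained exactly when these four
  inequalities are equalities.  Then the option in layer 1 is $(x \bmod
  q, y \bmod q)$.  There are $D$ such paths, one in each lane, and
  their cores have equal weights.  Call these cores \emph{critical}.
  The options of a critical core determine $\gamma$, $x$, $y$ and $t$.
  Hence there are $\Gamma W^2 D n$ different critical cores.

  Let $p$ be one of them.  In $C_p$, the cost $d_{v_t}(r)$ is the value
  of $(\pi, p)$.  Some efficient label of $v_t$ has this cost, and no
  other formal cost has this value.

  To every handle, attach the formal sum from which it was computed.
  A correct run with $C_p$ must create a handle whose multiset is $p$.
  It can do so only by evaluating $\oplus$.  By Lemma
  \ref{l:structure}, $C_p$ is an admissible structure, so this happens
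  with probability at least $2/3$.

  Until such a handle is created, every handle has $\epsilon = 1$, and
  comparisons give the same answers in $C_p$ as in $C$.  With the same
  random choices, the two runs therefore agree up to and including that
  evaluation.  So the run with $C$ also creates a handle with multiset
  $p$ with probability at least $2/3$.  One evaluation creates one
  handle.  Summing over the critical cores completes the proof.
\end{proof}

\begin{theorem}
  The following bounds hold for the expected number of evaluations of
  $\oplus$ by any generic algorithm.
  \begin{enumerate}
  \item Fix an integer $\kappa \ge 1$.  For $2 \le n \le m \le n^2$ and
    $2 \le U \le n^\kappa$, some multigraph network with $O(n)$
    vertices, $O(m)$ edges and $U$ units requires $\Omega(mU\min\{U,
    \sqrt{mn}\})$ evaluations.
  \item For $n \ge 2$ and $1 \le D \le n$, some multigraph network with
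    $\Theta(n)$ vertices and arboricity at most $D$ requires
    $\Omega(D(M + L))$ evaluations.
  \end{enumerate}
  \label{t:lower}
\end{theorem}

\begin{proof}
  For the first bound, put $D = \lfloor m/n \rfloor$, $W_0 = \lfloor
  U/2 \rfloor$, $N = \min\{n, W_0\}$, and $q = \lfloor \min\{\sqrt{D},
  W_0/N\} \rfloor$.  Then
  \[
    \tfrac12 \min\{n\sqrt{D}, W_0\} \le W \le W_0.
  \]
  Also $Dn \ge m/2$, $1 \le \Gamma \le n^\kappa$, and $\Gamma \ge
  U/(4W)$.  So $W = \Omega(\min\{U, \sqrt{mn}\})$, and Proposition
  \ref{p:count} gives at least $mUW/12$ evaluations.

  For the second bound, put $\kappa = 0$, $q = 1$, $N = W = D$, and $U
  = 2D$.  The network is acyclic, with in-degrees at most $D$.  Using
  $D$ colors, give different colors to the edges that enter a vertex.
  Each color class is a forest, so $\alpha \le D$.  Every edge has one
  arc, so $M = O(Dn)$.  Furthermore, $L = O(nU^2) = O(D^2n)$.
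  Proposition \ref{p:count} gives $\frac23 D^3 n$ evaluations.
\end{proof}

\begin{corollary}
  Let $n\log n \le m \le n^2$ and $U \le n^{O(1)}$.  On multigraphs
  with $O(n)$ vertices, $O(m)$ edges and $U$ units, the best worst-case
  time of a generic algorithm is $\Theta(mU\min\{U, \sqrt{mn}\})$.
\end{corollary}

\begin{proof}
  Combine Theorems \ref{t:worst} and \ref{t:lower}.
\end{proof}

\section{Conclusion}

The complete set of efficient labels can be found with work on each
edge that depends only on the end with fewer labels.  For bounded
arboricity, the time is linear in the input and output up to a
logarithm.  For associative, monotone costs, we have also determined
the worst-case complexity of generic algorithms on multigraphs with
$n\log n \le m \le n^2$ and polynomially many units.  For $n \le m <
n\log n$, our bounds differ by at most a logarithmic factor.

The lower bounds use cost structures in which $\oplus$ is monotone but
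not strictly so.  They do not apply to algorithms designed only for the
addition of integers or reals.  For integer weights of polynomial size,
all-pairs shortest paths can now be found in truly subcubic time
\cite{alman}.  Whether such methods also speed up the search for
efficient labels is a question for future work.

\end{document}
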